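\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\LIO}{\mathrm{LIO}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{Beyond Almost Linear B\"uchi Automata:\\
An Undecidable Border in Model Checking\\ of Interleaved Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
  We extend the logic LIO, which has the expressive power of almost linear
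  B\"uchi automata, by a single guarantee pattern. We study model checking
  of the extension on systems of interleaved processes that do not
  synchronize. We translate every tile set into an LTL-definable pattern
  with the following behaviour. If the tiles do not tile the plane, each
  fixed property of the extension can be checked in polynomial time for any
  number of pushdown processes. If they tile it, but not periodically, model
  checking remains decidable, although the pattern admits no context bound
  independent of the system. If they tile it periodically, model checking is
  undecidable for two pushdown processes. Hence no algorithm separates the
  tractable extensions from the undecidable ones. The same construction
  shows that it is undecidable whether a regular language is decomposable in
  the sense of Schnoebelen.
\end{abstract}

\section{Introduction}

Interleaving makes concurrent systems hard to verify even when their
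processes never communicate. The reason is that the automaton for the negated
specification can act as a shared memory. With finite-state processes this
causes state explosion, and with two recursive processes it can make model
checking undecidable. A well chosen fragment of linear temporal logic (LTL)
avoids both effects.

Babiak, \v{R}eh\'ak, and Strej\v{c}ek~\cite{BRS09} introduced \emph{almost
linear B\"uchi automata} (ALBA) and the equivalent fragment \emph{LIO},
expecting that their shape would allow specialized algorithms. For
independent processes it does. An ALBA notices only a bounded amount of the
schedule, so the processes can be analysed one by one. As LIO does not cover
all specification patterns in use, one would like to add further patterns and
keep this advantage. We ask for a test that tells which patterns can be
added.

We prove that there is no such test. It is impossible even to distinguish the
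patterns for which every fixed property of the extended logic is checkable in
polynomial time from those for which model checking is undecidable. This
holds already for LTL-definable guarantee patterns. We also find extensions
between these extremes: their model checking is decidable, but the property
determines neither a context bound nor an exact finite abstraction of
processes. The three cases correspond exactly to tile sets with no tiling,
with a periodic tiling, and with only aperiodic tilings.

The difficulty is in making a \emph{whole logic} tractable. It is classical
that one cannot decide whether a single rational relation or trace language
is recognizable~\cite{FR68,Sak92}. However, the automata in such reductions
contain loops that compare two words step by step. A formula can typically
isolate such a loop and use it as a communication channel, whatever the
answer to the encoded problem is. Our pattern must therefore make each of its
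own comparisons harmless in every context. We achieve this by encoding a
tiling problem into \emph{every} long pair of words, using comparisons that
start at arbitrary positions (Proposition~\ref{prop:pairs}).

\paragraph{Related work}
Decidability borders for fragments given by standard temporal operators are
known for interacting pushdown systems~\cite{KG07} and for process rewrite
systems~\cite{BKRS09}. Context bounding is due to Qadeer and
Rehof~\cite{QR05}. The good behaviour of linear automata under reordering was
exploited in~\cite{BMT07}.

Two lines of work are closest to ours. Amarilli and Paperman~\cite{AP18} ask
whether given finite words have an interleaving in a fixed regular language.
For counter-free automata they obtain an \emph{effective} complexity
dichotomy, in a setting closed under intersection, inverse morphisms,
quotients, and complement. Our logics, like LIO, are not closed under
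negation. Schnoebelen~\cite{Sch99} studied \emph{decomposable} regular
languages, which serve as constraints in the analysis of PA
processes~\cite{LS02}. His conjectured description of this class was refuted
by Cano G\'omez and Pin~\cite{CP03}. To our knowledge, decidability of the
class has remained open. We settle it negatively.

We borrow three ideas. Accepting all malformed words in order to make a
language easy appears in~\cite{CP03,AP18}. Storing information on the levels
of a Toeplitz word is common in symbolic dynamics, see e.g.~\cite{HM10}.
Filling the space between markers with an aperiodic layer is used for the
periodic domino problem~\cite{Jea10}.

\medskip
Section~\ref{sec:logic} defines the extended logic. Section~\ref{sec:systems}
defines the systems and states the results. Sections~\ref{sec:pairs}
and~\ref{sec:pattern} translate tiles into forbidden pairs of words and these
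into a pattern. Section~\ref{sec:mc} gives the model checking algorithms, and
Section~\ref{sec:concl} concludes.

\section{LIO with a pattern}\label{sec:logic}

Let $A$ be a finite alphabet of \emph{actions} and let
$A^\infty=A^*\cup A^\omega$. A \emph{property} is an $\omega$-regular set
$L\subseteq A^\omega$, understood as the set of bad behaviours. We use the
standard semantics of LTL and identify a formula $\alpha$ without modalities
with the set of letters satisfying it. A \emph{tail} is a property defined by
a formula $\G\alpha_0\wedge\bigwedge_{1\le i\le n}\G\F\alpha_i$. An ALBA is a
B\"uchi automaton in which every non-terminal strongly connected component
has one state, and all states of a terminal component accept the same tail.

\begin{definition}
  A \emph{pattern} is a regular language $P\subseteq\Sigma^+$ with
  $\Sigma^*P\Sigma^*=P$. The logic $\LIO(P)$ over $A$ has the syntax
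  \[
    \varphi~::=~\psi~\mid~P[g]~\mid~\varphi\vee\varphi~\mid~
    \varphi\wedge\varphi~\mid~\X\varphi~\mid~\alpha\U\varphi,
  \]
  where $\psi\in\LTL(\F,\G)$, $\alpha$ has no modalities, and
  $g:A^*\to\Sigma^*$ is any morphism. A word satisfies $P[g]$ if it has a
  finite prefix $x$ with $g(x)\in P$.
\end{definition}

The morphism can rename actions, hide them, or refine them into atomic
sequences. For the identity morphism we get the guarantee property
$P\Sigma^\omega$. We call $P$ \emph{LTL-definable} if this property is.
Without the atoms $P[g]$ the grammar defines LIO, which translates
effectively into ALBA~\cite{BRS09}.

We need a normal form. A \emph{scheme} consists of an expression
$a_1A_1^*\cdots a_cA_c^*$, with $a_i\in A$ and $A_i\subseteq A$, and of
finitely many \emph{obligations} $(i,g)$. It defines the regular set of words
$a_1x_1\cdots a_cx_c$ with $x_j\in A_j^*$ such that
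$g(a_ix_i\cdots a_cx_c)\in P$ for every obligation $(i,g)$.

\begin{lemma}\label{lem:nf}
  Every $\LIO(P)$ property is effectively a finite union of sets $KT$, where
  $K$ is defined by a scheme and $T$ is a tail.
\end{lemma}
\begin{proof}
  A tail $T$ is closed under suffixes and satisfies $T=\alpha_0^*T$.
  Consider finite unions of expressions
  $a_1A_1^*\cdots A_{c-1}^*a_cT$ in which some letters $a_i$ are annotated
  by atoms $P[g]$ that must hold at their positions. An ALBA has this form
  without annotations, and so does each $\psi$. The atom $P[g]$ is the union
  of the expressions $aA^\omega$ with $a$ annotated. The operator $\X$
  prepends a letter, and $\alpha\U{}$ prepends nothing or $a\alpha^*$ with
  $a\in\alpha$. For a conjunction, we choose the relative order of the
  distinguished positions, intersect the constraints on letters, and conjoin
  the tails. So every formula has this form. Finally, we replace $T$ by
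  $\alpha_0^*T$. The new star can absorb a prefix long enough to witness all
  annotations, which then become obligations.
\end{proof}

\section{Interleaved processes}\label{sec:systems}

A \emph{coloured word} has red and blue positions. For
$\xi,\zeta\in A^\infty$, the \emph{shuffle} $\xi\sh\zeta$ is the set of words
that can be coloured so that the red subword is $\xi$ and the blue subword is
$\zeta$. The operation extends to sets and is associative and commutative. A
\emph{reordering} of a finite coloured word is a coloured word with the same
red and blue subwords. A \emph{red run} is a maximal nonempty red factor. To
\emph{sort} a word is to put all its red letters first.

A \emph{process} is a set $X\subseteq A^\infty$. It is \emph{finite-state} or
\emph{pushdown} if its finite words and its infinite words are given by
automata of that kind, with B\"uchi acceptance for the infinite ones. The
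\emph{model checking problem} for $L$ asks whether
$X_1\sh\cdots\sh X_n$ meets $L$. The number $n$ is part of the input.

\subsection{Context bounds and compositionality}

\begin{definition}
  A property $L$ is \emph{context-bounded} if there is $k$ with the
  following property. Whenever $w_0w_1\cdots\in L$ for finite coloured words
  $w_i$, there are reorderings $w_i'$ of $w_i$, each with at most $k$ red
  runs, such that $w_0'w_1'\cdots\in L$.

  The \emph{residual} of $X\subseteq A^\infty$ is
  $\Res(X)=\{\zeta\in A^\infty\mid(X\sh\zeta)\cap L\ne\emptyset\}$. The
  property $L$ is \emph{compositional} if it has finitely many residuals.
\end{definition}

Thus $L$ is compositional if processes have a finite abstraction that is
exact for $L$ in every environment.

\begin{lemma}\label{lem:comp}
  A context-bounded property $L$ is compositional. For fixed $L$, model
  checking is in $\mathsf{NL}$ for finite-state processes and in polynomial
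  time for pushdown processes.
\end{lemma}
\begin{proof}
  Take a morphism $h$ from $A^*$ to a finite monoid such that
  $h^{-1}(1)=\{\varepsilon\}$ and membership of $x_0x_1\cdots$ in $L$
  depends only on the values $h(x_i)$. The \emph{type} of $x\in A^*$ is the
  set of tuples $(h(y_1),\dots,h(y_k))$ with $x=y_1\cdots y_k$, where
  factors may be empty. Equality of types is a congruence of finite index.
  By Ramsey's theorem, $A^\infty$ is covered by the finitely many regular
  sets $UV^\omega$, where $U,V$ are congruence classes and
  $\{\varepsilon\}^\omega=\{\varepsilon\}$. We call these sets \emph{cells}.

  Let $\xi=x_0x_1\cdots$ and $\xi'=x_0'x_1'\cdots$, where $x_i$ and $x_i'$
  have the same type. Given a word of $(\xi\sh\zeta)\cap L$, cut it into
  finite blocks with red subwords $x_0,x_1,\dots$, and reorder them to have
  at most $k$ red runs each. Replace the red runs of the $i$-th block by
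  factors of $x_i'$ with the same images under $h$. The result lies in
  $(\xi'\sh\zeta)\cap L$. So all words of a cell have the same residual.
  Since $\Res(X)=\bigcup_{\xi\in X}\Res(\{\xi\})$, there are finitely many
  residuals.

  We have $\zeta\in\Res(X\sh Y)$ iff $Y\sh\zeta$ meets $\Res(X)$, and
  symmetrically. Hence shuffle makes the residuals a fixed finite monoid.
  The system meets $L$ iff there are cells $Z_i$ meeting $X_i$ such that the
  product of the residuals $\Res(Z_i)$ contains $\varepsilon$. Whether a
  process meets a fixed cell is decidable in $\mathsf{NL}$ or in polynomial
  time, respectively. In the first case we guess the cells one by one. In
  the second we compute the set of all possible products.
\end{proof}

On finite words there is a related notion~\cite{Sch99,CP03}. A language is
\emph{decomposable} if it belongs to a finite family $\cS$ of languages such
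that, for each $M\in\cS$, both relations
\[
  \{(u,v)\mid uv\in M\}\qquad\text{and}\qquad
  \{(u,v)\mid(u\sh v)\cap M\neq\emptyset\}
\]
are unions of products $M_1\times M_2$ with $M_1,M_2\in\cS$.

\subsection{Main results}

A \emph{tile set} $\cT$ is a finite set with two relations, saying which tile
may stand to the right of which, and which above which. A \emph{tiling} is a
map $\mathbb{Z}^2\to\cT$ respecting them. It is \emph{periodic} if it is
invariant under a nonzero horizontal and a nonzero vertical shift. By
compactness, a tiling exists iff arbitrarily large squares can be tiled. Some
tile sets have tilings but no periodic ones~\cite{Ber66}. Gurevich and
Koryakov~\cite{GK72} proved that no decidable class contains all tile sets
without a tiling and none with a periodic tiling.

\begin{theorem}\label{thm:main}
  From a tile set $\cT$ one can compute an LTL-definable pattern
  $P\subseteq\Sigma^+$ such that the following holds.
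  \begin{enumerate}
  \item If $\cT$ has no tiling, then every $\LIO(P)$ property is
    context-bounded and compositional. For each fixed property, model
    checking is in $\mathsf{NL}$ for finite-state processes and in
    polynomial time for pushdown processes. Moreover, $P$ is decomposable.
  \item If $\cT$ has a tiling, then $P\Sigma^\omega$ is neither
    context-bounded nor compositional, and $P$ is not decomposable.
  \item If $\cT$ has no periodic tiling, then model checking of pushdown
    processes against $\LIO(P)$ is decidable, with the formula as part of
    the input.
  \item If $\cT$ has a periodic tiling, then model checking of two pushdown
    processes against the fixed property $P\Sigma^\omega$ is undecidable.
  \end{enumerate}
\end{theorem}

Items 2 and 4 use the pattern alone. The theorem therefore also holds for any
logic between the single property $P\Sigma^\omega$ and $\LIO(P)$. Combining
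it with~\cite{GK72} gives the following.

\begin{corollary}
  No algorithm, given an LTL-definable pattern $P$, can answer any of these
  questions.
  \begin{itemize}
  \item Is model checking of pushdown processes against $\LIO(P)$ decidable?
  \item Is it in polynomial time for every fixed $\LIO(P)$ property?
  \item Are all $\LIO(P)$ properties context-bounded? Are they all
    compositional?
  \item Is the regular language $P$ decomposable?
  \end{itemize}
  Moreover, no decidable class of patterns contains all those satisfying the
  conclusion of item~1 and none satisfying the conclusion of item~4.
\end{corollary}

\section{Translation tiles $\rightarrow$ forbidden pairs}\label{sec:pairs}

We identify a pair $(f,f')$ of equally long words over an alphabet $D$ with a
word over $D^2$. A \emph{chain} is a language
$c_1\Delta_1^*c_2\cdots\Delta_{r-1}^*c_r$ with $r\ge1$, $c_i\in D^2$, and
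$\Delta_i\subseteq D^2$. A pair $(u,v)$ of finite or infinite words
\emph{avoids} a set $C\subseteq(D^2)^+$ if $(f,f')\notin C$ for every factor
$f$ of $u$ and every factor $f'$ of $v$. The two factors may start at
unrelated positions. An infinite word is \emph{periodic} if it has the form
$z^\omega$.

\begin{proposition}\label{prop:pairs}
  From $\cT$ one can compute an alphabet $D$ and a finite union $C$ of
  chains, closed under swapping the two components, such that:
  \begin{enumerate}
  \item[(a)] some pair of infinite words avoids $C$ iff $\cT$ has a tiling;
  \item[(b)] if $\cT$ has a periodic tiling, then $(u,u)$ avoids $C$ for
    some periodic $u$;
  \item[(c)] if a pair of infinite words avoids $C$ and one of them is
    periodic, then $\cT$ has a periodic tiling.
  \end{enumerate}
\end{proposition}

Let $p\in\{13,17\}$. If $n=p^in'$ and $p\nmid n'$, we call $i$ the
\emph{$p$-level} of $n$. For $n\ge1$ we put $\tau_p(n)=n'\bmod p$. With
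$\rho$ denoting the word of digits $1,2,\dots,p-1$, the Toeplitz word
$\tau_p=\tau_p(1)\tau_p(2)\cdots$ satisfies
\[
  \tau_p=\rho\;\tau_p(1)\;\rho\;\tau_p(2)\;\rho\;\tau_p(3)\cdots.
\]
Position $n$ will hold the tile whose coordinates are the $13$-level and the
$17$-level of $n$. A finite automaton cannot compute levels. However, when it
reads two shifted copies of $\tau_p$, the low levels agree, and the
mismatches display a higher level.

\subsection{The forbidden pairs}

A letter of $D$ has six components: a \emph{$p$-digit} in $\{1,\dots,p-1\}$
for each $p\in\{13,17\}$, a \emph{grid tile}, a \emph{row tile}, a
\emph{mark} in $\{0,1,2,3\}$, and a \emph{data symbol} in
$\{0,1,\vdash,\dashv\}$. The set $C$ ignores data symbols. A letter is
\emph{marked} if its mark is not $0$, and it is an \emph{anchor} if its mark
is $1$.

A \emph{$p$-mismatch} of $(f,f')$ is a position where the $p$-digits differ.
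The pair \emph{reads} a word $z$ if the $p$-digits of $f$ spell $z$ at some
$|z|$ consecutive $p$-mismatches. A position is
\begin{itemize}
\item a \emph{$p$-step} if the pair reads $\rho\,s\,\rho\,(s{+}1)\,\rho$ with
  the displayed digit $s$ at this position;
\item \emph{$p$-flat} if it is not a $p$-mismatch, some $p$-mismatch precedes
  it, and the last such mismatch has digits $(1,2)$ or $(2,1)$.
\end{itemize}

The set $C$ consists of the pairs $(f,f')$ listed below and of their swaps.
The \emph{grid rules} apply only if neither word contains an anchor.
\begin{enumerate}
\item[G1] $|f|=5$ and, for some $p$, the $p$-digits of $f$ do not form a
  factor of $\tau_p$.
\item[G2] For some $p$, the pair reads $\rho s_1\rho s_2\cdots\rho s_5\rho$,
  where $s_1\cdots s_5$ is not a factor of $\tau_p$.
\item[G3] Some position is a $13$-step and $17$-flat, and there the grid tile
  of $f$ may not stand to the right of that of $f'$. Or some position is a
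  $17$-step and $13$-flat, and there the grid tile of $f$ may not stand
  above that of $f'$.
\end{enumerate}
The \emph{row rules} are as follows.
\begin{enumerate}
\item[R1] $|f|\ge2$, $f$ starts and ends with an anchor, and $f'$ lacks
  mark~$1$ or lacks mark~$2$.
\item[R2] Both words start with an anchor, and their last letters differ in
  the mark or in the row tile.
\item[R3] $f$ starts with mark $1$ and $f'$ with mark $2$. Moreover, exactly
  one of the two last letters is marked, or the last row tile of $f'$ may
  not stand above that of $f$.
\item[R4] $f=d_0\cdots d_a$ with $a\ge1$, exactly $d_0$ and $d_a$ are marked,
  and for some $j<a$ the row tile of $d_{(j+1)\bmod a}$ may not stand to the
  right of that of $d_j$.
\end{enumerate}
Each rule chooses boundedly many positions and restricts the letters at and
between them. So $C$ is effectively a finite union of chains.

\subsection{Correctness}

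An \emph{ascent} is a factor consisting of digits $a$ and $a+1$. The digits
$\tau_p(n),\tau_p(n+1)$ form an ascent iff $p$ divides neither $n$ nor $n+1$.
Given a tiling $t$, let $\theta$ be an infinite word without marked letters
whose $n$-th letter has digits $\tau_{13}(n),\tau_{17}(n)$ and grid tile
$t(i,j)$, where $i$ and $j$ are the $13$-level and the $17$-level of $n$.

\begin{lemma}\label{lem:sound}
  The pair $(\theta,\theta)$ avoids $C$.
\end{lemma}
\begin{proof}
  The row rules need marks, and G1 clearly does not apply. Take factors
  $f,f'$ such that position $n$ of $\theta$ in $f$ faces position $n+d$ in
  $f'$. If $d=0$ there are no mismatches. Otherwise fix $p$ and write
  $d=p^id'$ with $p\nmid d'$. If $p^i\nmid n$, then $n$ and $n+d$ have the
  same level and digit. At $n=p^in'$ the digits are $\tau_p(n')$ and
  $\tau_p(n'+d')$, and they differ whenever $p$ divides neither $n'$ nor
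  $n'+d'$. So, in the coordinate $n'$, all positions outside two residue
  classes modulo $p$ are mismatches.

  Suppose that the pair reads $\rho s_1\rho\cdots s_k\rho$. The digit $3$ of
  a copy of $\rho$ is not read at a multiple of $p$, because the next
  mismatch would then carry a digit at most $3$ instead of $4$. So it is
  read at some $n'\equiv3\pmod p$. Two successive such digits are $p$
  mismatches apart, and their distance is a multiple of $p$. Any $2p$
  consecutive positions contain at least $2p-4>p$ mismatches. Thus the
  distance is $p$ and all positions in between are mismatches. In the
  original coordinate, $s_1,\dots,s_k$ are therefore read at consecutive
  multiples of $p^{i+1}$. They form a factor of $\tau_p$, which excludes G2.

  At a $p$-step $n$ this factor is an ascent. Hence $n$ has level exactly
  $i+1$, and $n+d$ has level $i$.

  Let $n$ be $p$-flat and let $p^in'$ be the last mismatch before it. Then
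  $n'$ and $n'+d'$ are congruent to $0$, $1$, or $2$ modulo $p$, so
  $p^i(n'+1)$ is a mismatch too. Hence $n$ lies strictly between two
  consecutive multiples of $p^i$, and $n$ and $n+d$ have the same level.

  Thus G3 compares only tiles that are neighbours in $t$, and it does not
  apply.
\end{proof}

\begin{lemma}\label{lem:force}
  Let $u,v$ be infinite words without anchors such that $(u,v)$ avoids $C$.
  For every $\ell$, each of them has a factor of length $\ell$ whose $n$-th
  letter has digits $\tau_{13}(n),\tau_{17}(n)$ for all $n\le\ell$.
\end{lemma}
\begin{proof}
  Fix $p$. In $\tau_p$, every factor of length $4$ contains an ascent. An
  ascent ending with $a<p-1$ is followed by $a+1$. An ascent ending with
  $p-1$ is followed by one digit and then by $1,2$. This gives:
  \begin{quote}
    $(*)$ If all factors of length $5$ of an infinite word occur in
    $\tau_p$, then the word has a suffix of the form
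    $\rho s_1\rho s_2\cdots$, where the $s_j$ are digits.
  \end{quote}
  Let $t_i$ be the prefix of $\tau_p$ of length $p^i-1$. Then
  $t_0=\varepsilon$ and $t_{i+1}=t_i\,1\,t_i\,2\cdots t_i\,(p{-}1)\,t_i$. We
  show that for each $i\ge1$ the $p$-digit sequences of $u$ and $v$ have
  suffixes $t_is_1t_is_2\cdots$ and $t_is_1't_is_2'\cdots$. For $i=1$ this
  follows from G1 and $(*)$.

  Assume the claim for $i$. The two suffixes arise from
  $a=\rho s_1\rho s_2\cdots$ and $b=\rho s_1'\rho s_2'\cdots$ by putting
  $t_{i-1}$ before each digit. Fix $j$. As $p-1\ge12$, we can choose
  $\delta\in\{1,\dots,p-1\}$ with
  \[
    \delta\notin\{s_j,\dots,s_{j+4}\},\qquad
    p-\delta\notin\{s_1',\dots,s_6'\}.
  \]
  Align the factor $\rho s_j\cdots\rho s_{j+4}\rho$ of $a$ with the factor
  of $b$ that starts at position $\delta+1$. The digits $s_j,\dots,s_{j+4}$
  face $\delta$, the digits $s_1',\dots,s_6'$ face $p-\delta$, and all other
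  facing digits differ by $\delta$ modulo $p$. So all these positions are
  mismatches, while the copies of $t_{i-1}$ between them agree. By G2, the
  word $s_j\cdots s_{j+4}$ occurs in $\tau_p$. As $j$ was arbitrary, $(*)$
  applies to $s_1s_2\cdots$ and gives the claim for $i+1$ in $u$. The case
  of $v$ is symmetric.

  In each word, copies of $t_i$ thus start at all large positions of some
  residue class modulo $p^i$. Take $i$ with $13^i>\ell$. By the Chinese
  remainder theorem, some position starts such a copy for both primes.
\end{proof}

\begin{lemma}\label{lem:grid}
  If a pair $(u,v)$ of infinite words without anchors avoids $C$, then $\cT$
  has a tiling.
\end{lemma}
\begin{proof}
  We tile the square $\{0,\dots,M\}^2$. Put $x_i=1$ for even $i$ and $x_i=3$
  for odd $i$. For a point $(i,j)$, let $e=1$ if $i+j$ is even and $e=2$
  otherwise. Choose $n_{ij}>0$ with
  \[
    n_{ij}\equiv13^i(x_i+13e)\pmod{13^{M+3}},\qquad
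    n_{ij}\equiv17^j(x_j+17e)\pmod{17^{M+3}}.
  \]
  Take sufficiently long factors $w_1$ of $u$ and $w_2$ of $v$ from
  Lemma~\ref{lem:force}. At $(i,j)$ place the grid tile of the $n_{ij}$-th
  letter of $w_e$.

  Consider the points $(i+1,j)$ and $(i,j)$, with parameters $e\ne e'$.
  Align position $n_{i+1,j}$ of $w_e$ with position $n_{ij}$ of $w_{e'}$. We
  show that this position is a $13$-step and $17$-flat. All residues used
  below lie strictly between $0$ and $p^{M+3}$, so the positions exist and
  the residues determine their digits.

  Let $p=13$. The shift has level $i$, so mismatches occur only at offsets
  $kp^i$. For $-p<k<2p$ the digits at such an offset are
  \[
    \tau_p\bigl(p(x_{i+1}+ep)+k\bigr)\quad\text{and}\quad
    \tau_p(x_i+e'p+k).
  \]
  They differ if neither argument is divisible by $p$. The first argument is
  divisible for $k=0,p$. There the digits $x_{i+1}$ and $x_{i+1}+1$ face
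  $x_i$, which differs from both. The second is divisible for
  $k=-x_i,\,p-x_i,\,2p-x_i$. There the digit $p-x_i\ge10$ faces
  $e',e'+1,e'+2\le4$. So all these offsets are mismatches and the pair reads
  $\rho\,x_{i+1}\,\rho\,(x_{i+1}{+}1)\,\rho$, with the displayed $x_{i+1}$
  at offset $0$.

  Let $p=17$. The shift has level $j+1$, while the aligned positions have
  level $j$. They do not form a mismatch, and the last mismatch before them
  is at offset $-x_jp^j$, with digits $(e,e')$.

  By G3 the two tiles are compatible. The same computation with the primes
  exchanged handles vertical neighbours.
\end{proof}

\begin{lemma}\label{lem:rows}
  If a pair $(u,v)$ of infinite words avoids $C$ and one of them has two
  anchors, then $\cT$ has a periodic tiling.
\end{lemma}
\begin{proof}
  Let $u$ have two anchors. By R1, marks $1$ and $2$ occur infinitely often
  in $v$. Let $d_0d_1\cdots$ be a suffix of $v$ starting with an anchor, and
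  let $d_k$ have mark $2$. By R2, a suffix of $u$ starting with an anchor
  has the same marks and row tiles as $d_0d_1\cdots$. So by R3, $d_{n+k}$ is
  marked iff $d_n$ is, and its row tile may stand above that of $d_n$. Let
  $a>0$ be least such that $d_a$ is marked. By R4, the rows
  $d_{jk}\cdots d_{jk+a-1}$ for $j\ge0$ tile the cylinder
  $\mathbb{Z}_a\times\mathbb{N}$. Two of these rows carry the same tiles,
  which gives a periodic tiling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
  A tiling gives an avoiding pair by Lemma~\ref{lem:sound}. Conversely, an
  avoiding pair either falls under Lemma~\ref{lem:rows}, or has suffixes
  without anchors, to which Lemma~\ref{lem:grid} applies. This proves (a).

  In the latter case neither word is periodic. Otherwise $\tau_{13}$ would
  have some period $\pi$ by Lemma~\ref{lem:force}, whereas
  $\tau_{13}(2\pi)\equiv2\tau_{13}(\pi)\not\equiv\tau_{13}(\pi)\pmod{13}$.
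  This proves (c).

  For (b), take a tiling with horizontal period $a$ and vertical period
  $b\ge2$. List an $a\times b$ rectangle row by row, from the bottom, as the
  row tiles of a word $z=d_0\cdots d_{ab-1}$. Give the first letters of the
  rows the marks $1,2,3,\dots,3$, and give all other letters the mark $0$.
  For $n\ge1$, let $d_n$ have the digits and the grid tile of the $n$-th
  letter of $\theta$. The row rules do not apply to $(z^\omega,z^\omega)$ by
  construction. A factor without anchors agrees with a factor of $\theta$ in
  digits and grid tiles, so the grid rules do not apply by
  Lemma~\ref{lem:sound}.
\end{proof}

\section{Translation forbidden pairs $\rightarrow$ pattern}\label{sec:pattern}

Consider the graph with vertices $D\times\mathbb{Z}_3$ and all edges
$(d',c)\to(d,c+1)$. The \emph{content} of such an edge is $d$. The length of
every closed path is divisible by $3$. The alphabet $\Sigma$ consists of two
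copies of the set of edges, called the \emph{left} and the \emph{right} side.

Let $H\subseteq(D^2)^+$ consist of the pairs whose two words have the same
data sequence, and this sequence is in ${\vdash}\{0,1\}^*{\dashv}$. It is a
finite union of chains.
\begin{itemize}
\item An \emph{error} is a word $azb$, where $a,b$ are letters of one side,
  $z$ contains only letters of the other side, and $b$ does not start at the
  vertex where $a$ ends.
\item A \emph{match} is a word $l_1r_1\cdots l_nr_n$, with $l_i$ left and
  $r_i$ right, such that the contents of $l_1\cdots l_n$ and
  $r_1\cdots r_n$ form a pair in $C\cup H$.
\end{itemize}
The pattern $P$ is the set of words that have an error or a match as a
factor.

The pattern is effectively LTL-definable. An error is found by a disjunction
of formulae $\F(a\wedge\X(\beta\U b))$, where $\beta$ is the side opposite to
$a$. Let $\langle\Delta\rangle$ say that the current letter is left, the next
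is right, and their contents form a pair in $\Delta$. A match of a chain is
found by $\F\varphi_1$, where $\varphi_r=\langle\{c_r\}\rangle$ and
\[
  \varphi_i=\langle\{c_i\}\rangle\wedge\X\X\Bigl(\mathit{left}\wedge
  \bigl((\langle\Delta_i\rangle\vee(\mathit{right}\wedge\X\,\mathit{left}))
  \U\varphi_{i+1}\bigr)\Bigr).
\]

\begin{lemma}\label{lem:lower}
  Items 2 and 4 of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
  Let $(u,v)$ be a pair of infinite words avoiding $C$. For
  $x\in\{0,1\}^*$, replace the data sequence of $u$ by
  ${\vdash}x{\dashv}0^\omega$. Let $\lambda(x)$ be the path of left letters
  with this content that starts at a fixed vertex. Define $\mu(y)$ in the
  same way from $v$, using right letters. A word in $\lambda(x)\sh\mu(y)$
  has no error and no match from $C$. It has a match from $H$ only if $x=y$,
  and in that case the alternating interleaving has one. Hence
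  \[
    (\lambda(x)\sh\mu(y))\cap P\Sigma^\omega\ne\emptyset\iff x=y.
  \]
  The words $\lambda(x)$ thus have distinct residuals. So $P\Sigma^\omega$
  is not compositional, and by Lemma~\ref{lem:comp} it is not
  context-bounded. The same equivalence holds for $P$ and the prefixes of
  lengths $|x|+2$ and $|y|+2$. Equality on $\{0,1\}^*$ is not a finite union
  of products, so $P$ is not decomposable.

  If $\cT$ has a periodic tiling, we take $u=v$ periodic. Then $\lambda$ and
  $\mu$ are computed by finite transducers, and they effectively turn
  context-free languages $Y_1,Y_2$ into pushdown processes. The shuffle of
  these processes meets $P\Sigma^\omega$ iff $Y_1\cap Y_2\ne\emptyset$,
  which is undecidable.
\end{proof}

If $\cT$ has no tiling, Proposition~\ref{prop:pairs}(a) and K\"onig's lemma
give $N\ge2$ such that
\begin{equation}\label{eq:N}
  \text{no pair of words of length $N$ avoids $C$.}
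\end{equation}

\begin{lemma}\label{lem:dec}
  If $\cT$ has no tiling, then $P$ is decomposable.
\end{lemma}
\begin{proof}
  A \emph{simple language} is a concatenation of at most $2N+2$ factors,
  each a letter or a set $\Gamma^*$ with $\Gamma\subseteq\Sigma$. The two
  relations of a simple language are unions of products of simple languages.
  For concatenation we cut the expression, possibly inside a star. For
  shuffle we give each single letter to one of the two words and keep the
  stars in both.

  Let $Z$ be the set of words containing an error or a match of length at
  most $2N$. It is a finite union of simple languages, and
  $\Sigma^*Z\Sigma^*=Z$. Take the natural nondeterministic automaton for the
  words containing a match. It has $\Sigma$-loops on its initial and final
  states, and between them it reads left and right letters alternately. Let
  $K_{s,t}$ be the language of its paths from $s$ to $t$. Let $\cS$ consist
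  of the simple languages and the sets $K_{s,t}\cup Z$. Then $P\in\cS$.

  Let $M=K_{s,t}\cup Z$. We must cover each pair $(u,v)$ of either relation
  of $M$ by a product inside that relation. If $uv\in Z$, simple languages
  do this. If $uv\in K_{s,t}$, we use
  $(K_{s,q}\cup Z)\times(K_{q,t}\cup Z)$, where $q$ is the state at the cut.

  Now let $w\in(u\sh v)\cap M$. If $u$ or $v$ is empty, we use
  $\{\varepsilon\}$ and $M$. If $u\sh v$ meets $Z$, we use simple languages.
  In the remaining case $u$ and $v$ do not contain letters $a,b$ of the same
  side, since one of $ab$ and $ba$ is an error. So one word is left and the
  other is right, and by~\eqref{eq:N} one of them is shorter than $N$. The
  alternating part of the path on $w$ then has length at most $2N$. Hence
  $w$ lies in a simple language contained in $K_{s,t}$, and simple languages
  suffice again.
\end{proof}

\section{Model checking of $\LIO(P)$}\label{sec:mc}

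Fix a scheme with $m$ obligations, defining a set $K$. Let $x\in K$. Fix a
factorization of $x$ according to the scheme. For each obligation fix a
\emph{witness}, that is, an error or a match parsed according to a chain. We
\emph{pin} the distinguished letters $a_i$ of the scheme. We also pin the
actions that produce the two ends of a chosen error, or the letters for the
pairs $c_1,\dots,c_r$ of a chosen match. The number of pins has a computable
bound independent of $x$.

For $\Delta\subseteq D^2$, let $\cA_\Delta$ be the partial deterministic
automaton with states $\{\bullet\}\cup D$. A left letter with content $d$
leads from $\bullet$ to $d$. A right letter with content $d'$ leads from $d$
to $\bullet$ if $(d,d')\in\Delta$.

Let $y$ be a factor of $x$ without pins. An obligation with morphism $g$ is
\emph{active} on $y$ if $y$ lies between the pins that delimit a part
$\Delta^*$ of its match. This part is a path of $\cA_\Delta$, so each cut of
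$y$ receives a state. Suppose that we replace $y$ by a word $\tilde y$ with
the same set of letters. This preserves the expression of the scheme and the
witnesses of inactive obligations. An active obligation remains true if
$g(\tilde y)$ leads between the same two states as $g(y)$, or if
$g(\tilde y)\in P$.

Now let $x$ be coloured. A \emph{zone} is a factor $y_1\cdots y_R$ without
pins, with $R\ge2$, such that all \emph{pieces} $y_i$ have the same set of
red letters and the same set of blue letters, and each active obligation has
the same state at all $R+1$ boundaries of pieces.

\begin{lemma}\label{lem:zone}
  An obligation with morphism $g$ that is active on a zone, with state $s$
  at the boundaries, is of at least one of the following kinds.
  \begin{description}
  \item[Inert:] $g$ erases all letters of one colour, or the image of every
    letter of the zone is a loop at $s$.
  \item[Fragile:] every factor made of at least two pieces has a reordering
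    with at most two red runs whose image contains an error.
  \item[Locked:] neither colour is erased, one colour produces only left
    letters and the other only right letters, and each action produces at
    most one letter.
  \end{description}
\end{lemma}
\begin{proof}
  Suppose that neither colour is erased. The image of the zone alternates
  between the sides. So if no side is produced by both colours, the
  obligation is locked.

  Otherwise suppose that it is not fragile, and let $y$ be a factor showing
  this. Consider a side produced by both colours. Let $a$ be a red and $b$ a
  blue action producing letters of this side. Each of $ab$ and $ba$ occurs
  in a reordering of $y$ with at most two red runs. So, on this side, the
  images of $a$ and $b$ are paths, each starting where the other ends. Hence
  all such red actions lead from one vertex $\nu$ to one vertex $\nu'$, and
  all such blue actions lead back. The factor $y$ has at least two
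  occurrences of such red actions, and sorting $y$ creates no error.
  Therefore $\nu=\nu'$.

  Thus each action produces a multiple of three letters of this side. By
  alternation, $a$ and $b$ also produce letters of the other side, so the
  same conclusions hold there. The numbers of left and right letters in the
  image of an action differ by at most one, and are therefore equal. So all
  images have even length. If $s=\bullet$, every cut between actions has
  state $\bullet$. Otherwise every nonempty image ends with a left letter.
  All these letters enter the same vertex and thus lead to the same state,
  which is $s$ because the zone ends in $s$. In both cases the obligation is
  inert.
\end{proof}

\subsection{Tile sets without a tiling}

\begin{lemma}\label{lem:bounded}
  If $\cT$ has no tiling, then every $\LIO(P)$ property is context-bounded.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:nf} it suffices to treat a set $KT$. Let
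  $w_0w_1\cdots=x\xi$ with $x\in K$ and $\xi\in T$. At the cost of one more
  red run, we may assume that $x$ ends at a boundary of blocks. Sorting the
  blocks of $\xi$ keeps it in $T$. Among the blockwise reorderings of $x$
  that lie in $K$, choose one with the fewest red runs, summed over the
  blocks, and pin it as above.

  Take $N$ from~\eqref{eq:N}, and put $b=m(N+2)+1$ and $R=b+3$. Suppose that
  some block has very many red runs, and cut it before each of them. Label
  each pair of cuts by the sets of red and blue letters between them, by the
  presence of a pin between them, and by the states at the two cuts. By
  Ramsey's theorem, beyond a threshold independent of $x$ the block contains
  a zone with $R$ pieces, each beginning with the start of a red run.

  Split the first $mN$ pieces into $m$ \emph{groups} of $N$ pieces, one for
  each obligation. For an active obligation that is not inert, we reorder
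  its group so that the image lies in $P$. If the obligation is fragile, we
  create an error. If it is locked, each colour produces at least $N$
  letters in the group. By~\eqref{eq:N}, their contents have factors $f,f'$
  of length at most $N$ that form a pair in $C$. We advance both colours to
  the beginnings of these factors, produce the factors in alternation, and
  then append the remainders. This gives a match and at most $N+2$ red runs.
  We sort each remaining group, and we sort the rest of the zone as a whole.

  An inert obligation still sees a loop at its state, and every other active
  obligation has a new witness. So the new word is in $K$. The zone now has
  at most $b$ red runs, and at most two further runs touch it. Before, $R$
  runs started in it. This contradicts minimality.
\end{proof}

Lemmas~\ref{lem:comp}, \ref{lem:dec}, and~\ref{lem:bounded} prove item~1 of
Theorem~\ref{thm:main}.

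\subsection{Tile sets without a periodic tiling}

If $\cT$ has a tiling, two words can stay locked for arbitrarily long. A
pushdown process, however, can be pumped to produce a periodic factor. When
no periodic tiling exists, this creates a short match. For a word interleaved
from several processes, a \emph{run} is a maximal nonempty factor coming from
one process.

\begin{lemma}\label{lem:pump}
  Let $\cT$ have no periodic tiling. Given a scheme defining $K$ and
  context-free sets $X_1,\dots,X_n\subseteq A^*$, one can compute $k$ such
  that if $X_1\sh\cdots\sh X_n$ meets $K$, then it does so in a word with at
  most $k$ runs.
\end{lemma}
\begin{proof}
  We first fix the constants. Take grammars in Chomsky normal form. Call two
  words \emph{similar} if they have the same set of letters and, for each
  morphism $g$ of the scheme, their images act identically on every
  $\cA_\Delta$. This is a congruence of finite index. For a nonterminal $Z$
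  and two similarity classes, consider the words $y\#y'$ such that
  $Z\Rightarrow^*yZy'$ and $y,y'$ lie in these classes. This set is
  effectively context-free. If it is nonempty, choose a \emph{representative}
  $(y,y')$ from it. Let $\pi$ bound $|g(y)|$ and $|g(y')|$ over all
  representatives and all morphisms of the scheme.

  By Proposition~\ref{prop:pairs}(c) and K\"onig's lemma, there is $N\ge2$
  such that
  \begin{equation}\label{eq:Nper}
    \text{no pair $(z^N,v)$ with $1\le|z|\le\pi$ and $|v|=N$ avoids $C$.}
  \end{equation}
  We find $N$ by exhaustive search. Put $b=m(N+2)+1$ and $R=4b+9$.

  Take an interleaving $x\in K$ with the fewest runs, and pin it. Suppose
  that some process has very many runs. Colour it red and all other
  processes blue. In a derivation tree of the red word, distinguish the
  first letter of each red run. A binary tree with at least $2^h$
  distinguished leaves has a path with $h$ nodes that have such leaves under
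  both children. With a node we associate the factor of $x$ from the first
  to the last letter derived from it. The difference of two nested such
  factors consists of a factor on the left and a factor on the right.

  Apply Ramsey's theorem to pairs of nodes on the path, recording their
  nonterminals and the labels of Lemma~\ref{lem:bounded} for both factors of
  the difference. Beyond a computable threshold we obtain nested nodes
  $\nu_0,\dots,\nu_R$ with the same nonterminal $Z$, whose differences form
  two zones $y_1\cdots y_R$ and $y_R'\cdots y_1'$. One zone may be empty.
  For every $i$, a red run starts in $y_i$ or in $y_i'$.

  Let $(y,y')$ be the representative for $Z$ and the red subwords of $y_1$
  and $y_1'$. The $j$-th group of each zone, for $1\le j\le m$, consists of
  the pieces with indices $(j-1)N+1,\dots,jN$. Insert $N$ copies of the
  derivation $Z\Rightarrow^*yZy'$ at each node $\nu_{(j-1)N}$. This adds the
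  red word $y^N$ at the beginning of each group of the first zone and
  $(y')^N$ at the end of each group of the second. The red word remains in
  its language, and the zones keep their sets of letters.

  Suppose that the $j$-th obligation is active and not inert in one of the
  zones. We reorder the $j$-th group of that zone to give it a new witness.
  If it is fragile, we create an error within the original pieces. If it is
  locked, the inserted word produces a content $z^N$ with $1\le|z|\le\pi$,
  and the blue actions of the group produce at least $N$ letters.
  By~\eqref{eq:Nper} and the symmetry of $C$, we can create a match as in
  Lemma~\ref{lem:bounded}. Either way the group has at most $N+2$ red runs.
  We sort all other groups and the rest of each zone.

  Every remaining obligation is inactive or inert in each zone. In the inert
  case it still sees a loop at its state. This is clear if every letter is a
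  loop or if red is erased. If blue is erased, the inserted words are loops
  by similarity. Hence the new word is an interleaving that lies in $K$.

  The blue subword has not changed. Each red run adds one or two to the
  number of runs of the blue subword, depending only on its place in it.
  Before the change, at least $R$ red runs started in the zones. Afterwards
  at most $2(b+2)$ red runs meet or touch them, and all other red runs were
  present before, outside the zones. As $R>4(b+2)$, the number of runs has
  decreased, a contradiction. So $n$ times the threshold is a suitable $k$.
\end{proof}

It remains to derive item~3 of Theorem~\ref{thm:main}. By Lemma~\ref{lem:nf}
we consider one set $KT$. A behaviour in $KT$ splits the word of the $i$-th
process into a finite prefix and a remainder $\xi_i$. Whether an interleaving
of the remainders lies in $T$ depends only on which letters occur, and which
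occur infinitely often, in each $\xi_i$. We try all choices of these sets.
For each choice, the prefixes having a suitable remainder form an effectively
context-free language. This holds because the configurations from which a
pushdown automaton accepts a word of a given regular or $\omega$-regular set
form an effectively regular set~\cite{BEM97}.

Lemma~\ref{lem:pump} now bounds the number of runs. We try all assignments of
runs to processes and all states of a finite automaton for $K$ between the
runs. What is left is to test, for each process separately, whether a
context-free language meets a regular one. This completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:concl}

We have shown that, for independent pushdown processes, one guarantee pattern
added to LIO can keep every fixed property checkable in polynomial time, can
keep model checking decidable while destroying compositionality, or can make
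it undecidable. No algorithm separates the first case from the last. Every
decidable criterion for extending LIO must therefore either reject some
tractable extension or admit an undecidable one. The construction also shows
that decomposable regular languages have no effective characterization.

Our patterns are designed for the reduction, and their alphabets grow with
the tile set. It would be useful to find natural classes of specification
patterns, not closed under negation, on which the border is decidable.

\end{document}
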